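\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\hV}{\widehat V}
\newcommand{\CC}{\mathscr C}
\newcommand{\NN}{\mathscr N}
\newcommand{\ZZ}{\mathscr Z}
\newcommand{\TT}{\mathscr T}

\begin{document}
\title{\Large\bf Dense Kinks and Optimal Regularity in the Singular Dividend
Problem under the Sparre Andersen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
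{\bf Abstract.}
Consider the finite-horizon singular dividend problem under the Sparre Andersen
model. Tian, Bai and Guo \cite{TBG} proved that its value function is a
continuous viscosity solution of the HJB equation. We study how much more
regularity in the surplus can hold. Suppose that the claim sizes have a
continuous density that vanishes at the origin. Then, for all premium rates,
discount rates and horizons, and every positive, continuous, nowhere
differentiable claim intensity, either paying out everything at once is optimal
from every state, or the value function has kinks on a dense subset of an open
part of the no-dividend region. Dense kinks also occur with Lipschitz
intensities and, for suitable parameters, with every continuous claim density
whose hazard rate fails to be nonincreasing. For a $C^1$ claim density, the value
function is locally semiconvex in the surplus. If this density vanishes at the
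origin, semiconvexity is optimal: for suitable parameters, every Lipschitz
semiconvex function on a certain interval coincides, up to an affine term and a
positive factor, with a section of the value function for a Lipschitz intensity
that is nearly constant.

\vspace{3mm}{\bf Keywords:} Singular control, optimal dividend, Sparre Andersen
model, nondifferentiability, semiconvexity.

\vspace{3mm}{\bf 2020 Mathematics Subject Classification:} 49L25, 49N60, 91G05,
93E20.
\end{minipage}
\end{center}

\section{Introduction}

Dividend optimization goes back to De Finetti \cite{DF}. For a compound Poisson
reserve and an infinite horizon, Azcue and Muler \cite{AM} proved that a band
strategy is optimal, and they found an example with Erlang(2) claims whose value
function is not differentiable. Albrecher and Garcia Flores \cite{AG} computed
examples with more bands, while Loeffen and Renaud \cite{LR} showed that one
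barrier suffices when the claim tail is log-convex. In that model the loss of
smoothness is limited. If the claim distribution is continuous, then on any open
interval where no dividend is paid the value function solves a first-order
equation with a continuous right-hand side, so it is $C^1$ there; see \cite{Sch}.

Under the Sparre Andersen model, the time since the last claim is an additional
state variable. Albrecher and Hartinger \cite{AH} showed that a constant barrier
need not be optimal. Mishura and Schmidli \cite{MS} and Tian and Liu \cite{TL}
studied phase-dependent barriers for exponential claims. For a general continuous
claim intensity and a finite horizon, Bai, Ma and Xing \cite{BMX} developed the
viscosity approach with bounded dividend rates and investment. Tian, Bai and Guo
\cite{TBG} treated the singular problem, and proved that the value function $V$
is continuous and is a constrained viscosity solution of the HJB equation. Their
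last section raises the question of further regularity. It points to the
$C^{1,\alpha}$ theory of nonlocal obstacle problems \cite{CRS}, and it expresses
doubt that a slight perturbation of their equation would have a $C^1$ solution.

The closest later work that we know is by Miao \cite{Miao}. It proves that for
exponential claims $V$ is concave and $C^1$ in the surplus, whatever the
continuous intensity. For every other claim law with a continuous nondecreasing
hazard rate, it gives parameters for which no barrier is optimal and $V$ is not
concave. These results do not say how irregular $V$ can be.

We study that question. Let $g$ be the claim density, assumed continuous on
$[0,\infty)$, and let $\la$ be the intensity, assumed positive and continuous. A
\emph{kink} is a point at which $V$ is not differentiable in the surplus. A model
is \emph{trivial} if paying out all surplus and premiums immediately is optimal
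from every state. Our results have three parts.
\begin{itemize}
\item Suppose that $g(0)=0$, as for gamma and Weibull laws with shape greater
than one and for lognormal laws. In \emph{every} nontrivial model with a nowhere
differentiable $\la$, the kinks are dense in a nonempty open part of the
no-dividend region. So dense kinks are typical among nontrivial intensities, in
the sense of Baire. Moreover, every nontrivial intensity is a uniform limit of
Lipschitz intensities with dense kinks, and of polynomial intensities with
arbitrarily many kinks on a fixed segment (Theorems \ref{t:dense} and
\ref{t:main}).
\item Suppose only that the hazard rate of the claims fails to be nonincreasing.
Then the same conclusions hold in a nonempty open set of intensities, provided
that the premium rate is large enough (Theorem \ref{t:hazard}).
\item If $g\in C^1[0,\infty)$, then $V$ is locally semiconvex in the surplus
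(Theorem \ref{t:semi}). If also $g(0)=0$, this cannot be improved. Take any
constant intensity that is nontrivial for half the horizon. By an arbitrarily
small uniform change to a Lipschitz intensity, we can make $V$ agree on a segment
with any prescribed Lipschitz semiconvex function, up to an affine term and a
positive factor (Theorem \ref{t:univ}).
\end{itemize}

The kinks come from delayed lump sums. From certain states it is optimal to
retain everything for a while and then, if no claim has arrived, to make a large
payment. The date of that payment increases strictly with the initial surplus,
and it cannot fall where the intensity rises steeply. If $V$ were differentiable
on a segment, these dates would fill an interval. Dense singularities produced by
rough data are known in other settings, such as the Burgers equation with
Brownian initial velocity \cite{SAF,Sinai} and parallel sets of generic $C^1$
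convex bodies \cite{San}. Here roughness of $\la$ is not enough on its own, as
the exponential case shows. The additional ingredient is that a finite horizon
forces delayed lump sums in every nontrivial model with $g(0)=0$.

Section 2 recalls the model and reduces it to a deterministic problem between
claims. Section 3 proves basic estimates and semiconvexity. Section 4 shows that
one state of a special kind, called a switching point, produces dense kinks, and
Section 5 finds such states. Section 6 constructs value functions with a
prescribed section. Section 7 lists what remains open.

\section{Model and Assumptions}

We use the model of \cite{TBG}. Fix a premium rate $p>0$, a discount rate $c>0$
and a horizon $T>0$. The waiting times between claims are independent, with
survival function $\exp\{-\int_0^t\la(u)du\}$. The claim sizes are independent of
each other and of the waiting times, and have distribution function $G$. Starting
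at time $s$ with surplus $x$ and with time $w$ elapsed since the last claim, the
company has surplus
\[
X_t=x+p(t-s)-Q_t-L_t ,
\]
where $Q_t$ and $L_t$ are the claims and the dividends paid since time $s$. The
process $L$ is nondecreasing, left-continuous and predictable for the filtration
generated by the claim times and sizes. No payment may exceed the current
surplus, and ruin occurs when $X$ becomes negative. The value function
$V(s,x,w)$ is the supremum of the expected dividends, discounted to time $s$,
that are paid until ruin or time $T$, a final lump sum at $T$ included. Its
domain is
\[
D=\{(s,x,w):0\le w\le s\le T,\ x\ge0\}.
\]
The following assumption is in force throughout.

\begin{assum}
(1) $G$ has a density $g$ that is continuous on $[0,\infty)$.

(2) $\la$ belongs to the set $\CC$ of positive continuous functions on $[0,T]$.
\end{assum}

The values of $\la$ beyond $T$ play no role. We give $\CC$ the uniform norm and
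write $\Lambda=\max\la$, $\bar G=1-G$ and $m(y)=\int_0^y\bar G(u)du$. We write
$V^\la$ when the intensity has to be shown. A \emph{segment} is a set
$\{s\}\times[x_1,x_2]\times\{w\}\subset D$ with $0<x_1<x_2$.

We take two facts from \cite{TBG}, numbered as in its July 2018 arXiv version.
First, by Propositions 3.1--3.3 and Corollary 3.6 there, $V$ is continuous on $D$
and increasing in $x$, and
\begin{equation}\label{e:known}
x\le V(s,x,w)\le x+p(T-s),\qquad 0\le V(s,x,w)-V(s+h,x,w)\le 2ph .
\end{equation}
Second, by Theorem 4.2 there, the dynamic programming principle holds: for any
stopping time in $[s,T]$, $V$ is the supremum of the expected discounted
dividends before that time plus the expected discounted value at that time, the
value after ruin being zero.

A \emph{plan} from $(s,x,w)$ is a nondecreasing right-continuous function $\ell$
on $[0,T-s)$ with $0\le\ell(h)\le x+ph$. It records the dividends paid up to and
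including time $s+h$ if no claim occurs. Its \emph{surplus} is $x+ph-\ell(h)$.
Define
\begin{align*}
e_w(h)&=\exp\Big\{-ch-\int_w^{w+h}\la(u)du\Big\},&
K(s,w)&=p\int_0^{T-s}e_w(h)dh,\\
H(s,y)&=\int_0^yV(s,y-u,0)g(u)du,&
f(s,y,w)&=\la(w)[H(s,y)-y]-cy .
\end{align*}
Paying out everything immediately earns $x+K(s,w)$. We put
\[
\hV(s,x,w)=V(s,x,w)-x-K(s,w),
\]
and call $\la$ \emph{trivial} if $\hV=0$ on $D$. The next identity is the usual
first-claim decomposition. It appears in this form in
\cite[Proposition 3.2]{Miao}.

\begin{prop}
For $(s,x,w)\in D$,
\begin{equation}\label{e:plan}
\hV(s,x,w)=\max_\ell\int_0^{T-s}e_w(h)\,f\big(s+h,\,x+ph-\ell(h),\,w+h\big)\,dh,
\end{equation}
where $\ell$ ranges over the plans from $(s,x,w)$.
\end{prop}

\begin{proof}
Apply the dynamic programming principle at the first claim time, capped at $T$.
Up to that time a predictable strategy is deterministic, and the claim time has a
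density. Hence, with $y(h)=x+ph-\ell(h)$, the value is the supremum over plans of
\[
\int_{[0,T-s)}e_w\,d\ell+e_w(T-s)\,y((T-s)-)
+\int_0^{T-s}e_w(h)\la(w+h)H(s+h,y(h))\,dh .
\]
By integration by parts, the first two terms add up to
$x+K(s,w)-\int_0^{T-s}(c+\la(w+h))e_w(h)y(h)dh$. The supremum is attained, by
Helly's selection theorem and dominated convergence.
\end{proof}

A maximizer in \eqref{e:plan} is called an \emph{optimal plan}. Since
$f(s,0,w)=0$, we have $\hV\ge0$.

\section{Basic Properties of The Value Function}

In this section we collect the properties of \eqref{e:plan} that are needed
later, and then prove semiconvexity.

\begin{prop}\label{p:basic}
(1) The derivative $f_y$ exists, and $V$, $f$ and $f_y$ are jointly continuous in
the point of $D$ and the intensity $\la\in\CC$.

(2) Let $p_0=pe^{-(c+\Lambda)T}$. For $0\le s\le s+h\le T$ and $y\ge0$,
\begin{equation}\label{e:time}
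K(s,0)-K(s+h,0)\ge p_0h,\qquad p_0hG(y)\le H(s,y)-H(s+h,y)\le2ph .
\end{equation}

(3) Let $(Z_n,\la_n)\to(Z,\la)$ in $D\times\CC$, and let $\ell_n$ be an optimal
plan from $Z_n$ for $\la_n$. Then a subsequence of $(\ell_n)$ converges almost
everywhere to an optimal plan from $Z$ for $\la$.
\end{prop}

\begin{proof}
(1) Fix $r>0$ and $\la$, and let $\|\tilde\la-\la\|\le1$. Let $d(s)$ be the
maximum of $|V^\la-V^{\tilde\la}|(s,x,w)$ over $x\le r+ps$ and $w\le s$. By
\eqref{e:known} and \eqref{e:plan},
\[
d(s)\le C\|\tilde\la-\la\|+\Lambda\int_s^Td(t)dt
\]
with $C$ independent of $\tilde\la$. Gronwall's inequality gives the joint
continuity of $V$, and hence of $f$.

Let $\mu_s$ be the measure on $[0,\infty)$ with $\mu_s[0,v]=V(s,v,0)$. Fubini's
theorem gives
\begin{equation}\label{e:H}
H(s,y)=\int_{[0,y]}G(y-v)\mu_s(dv)=\int_0^y\int_{[0,z]}g(z-v)\mu_s(dv)\,dz .
\end{equation}
The inner integral equals
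\[
g(0)V(s,z,0)+\int_{[0,\infty)}\big[g((z-v)^+)-g(0)\big]\mu_s(dv).
\]
The last integrand is continuous in $(z,v)$ and vanishes for $v\ge z$, and
$\mu_s$ is vaguely continuous in $(s,\la)$. Thus $H_y$ exists and is jointly
continuous, and so is $f_y$.

(2) The bound on $K$ follows from its definition, and the upper bound on $H$ from
\eqref{e:known}. Also by \eqref{e:known}, $f$ is nonincreasing in $s$. A plan
from $(s+h,x,0)$ becomes a plan from $(s,x,0)$ if we keep the surplus at zero
during the additional time. Therefore $\hV(s,x,0)\ge\hV(s+h,x,0)$, and so
$V(s,x,0)-V(s+h,x,0)\ge p_0h$. Integration against $g$ gives the lower bound.

(3) Helly's theorem gives a subsequence that converges almost everywhere to a
plan from $Z$. By (1) and dominated convergence, this plan attains $\hV(Z)$.
\end{proof}

If $V(s,\cdot,0)$ is replaced by $x+K(s,0)$ in the definition of $f$, we obtain
the explicit function
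\[
f^0(s,y,w)=\la(w)\big[K(s,0)G(y)-m(y)\big]-cy .
\]

\begin{prop}\label{p:trivial}
(1) Let $a\in[0,T]$. If $f^0\le0$ on $D^a=\{(s,y,w)\in D:s-w\ge a\}$, then
$\hV=0$ on $D^a$, and $f=f^0$ at every point of $D$ with $s\ge a$.

(2) The intensity $\la$ is trivial if and only if $f^0\le0$ on $D$.
\end{prop}

\begin{proof}
(1) For $s\ge a$, let $d(s)\in[0,pT]$ be the supremum of $\hV(s,x,w)$ over
$x\ge0$ and $w\le s-a$. We have $f^0\le f\le f^0+\Lambda d(s)$ whenever $s\ge a$.
The difference $s-w$ is constant along a plan, so \eqref{e:plan} gives
$d(s)\le\Lambda\int_s^Td(t)dt$. Hence $d=0$.

(2) One direction is (1) with $a=0$. If $f^0(Z)>0$ at $Z=(s,x,w)$, then $s<T$ and
$f(Z)>0$. Waiting for a short time and then keeping the surplus at zero shows
that $\hV(Z)>0$.
\end{proof}

A function $\psi$ on an interval is \emph{semiconvex} if $\psi(x)+Cx^2$ is convex
for some $C$. The following proof uses the standard device of perturbing an
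optimal trajectory in two opposite directions; see \cite{CS}.

\begin{thm}\label{t:semi}
If $g\in C^1[0,\infty)$, then for each $r>0$ the function $V(s,\cdot,w)$ is
semiconvex on $[0,r]$, with a constant independent of $(s,w)$. In particular, it
is Lipschitz on every segment.
\end{thm}

\begin{proof}
Put $r'=r+pT$ and $C=\max_{[0,r']}|g'|$, and extend $G$ by zero to the negative
half-line. Then $G(y)+Cy^2/2$ is convex on $(-\infty,r']$. Since
$\mu_s[0,r']\le r'+pT$, the first formula in \eqref{e:H} shows that
$f(s,y,w)+C'y^2/2$ is convex in $y\in[0,r']$, where $C'=\Lambda C(r'+pT)$.

Let $0<\eps\le x\le r-\eps$. Let $\ell$ be an optimal plan from $(s,x,w)$, with
surplus $y$. The functions
\[
\ell^\pm=\ell\pm\eps\min\{\ell/x,1\}
\]
are nonnegative and nondecreasing. Used from $x\pm\eps$, they leave the surplus
$y\pm\eps(1-\ell/x)^+$. This is nonnegative, since it equals
$ph+(x-\ell)(1\pm\eps/x)$ when $\ell\le x$. So $\ell^\pm$ are plans, and
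\eqref{e:plan} gives
\[
\hV(s,x+\eps,w)+\hV(s,x-\eps,w)-2\hV(s,x,w)\ge-TC'\eps^2 .
\]
Since $\hV$ is continuous, the conclusion follows.
\end{proof}

\section{Switching Points and Delayed Lump Sums}

We now single out states at which the present surplus gives the best running
reward $f$, although a lump sum has to be paid at once.

\begin{defn}\label{d:switch}
A point $Z_0=(s_0,x_0,w_0)\in D$ with $s_0<T$ and $x_0>0$ is a \emph{switching
point} if

(a) $f(s_0,y,w_0)\le f(Z_0)$ for $0\le y\le x_0$, and $f_y(Z_0)>0$;

(b) there is $\eta>0$ such that every optimal plan from $Z_0$ has
$\ell(0)\ge\eta$.
\end{defn}

With slightly more surplus, the lump sum is delayed.

\begin{lem}\label{l:window}
Let $Z_0$ be a switching point for $\la_0\in\CC$. There exist $\rho>0$, an open
neighbourhood $\NN$ of $\la_0$, and a relatively open set $O\subset D$ containing
a point of the form $(s_0,\bar x,w_0)$, with the following properties. If
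$\la\in\NN$ and $(s,x,w)\in O$, then $x>\rho$, $s+\rho<T$ and
\begin{equation}\label{e:mono}
f_y(s+h,y,w+h)>0\qquad\text{for }0\le h\le\rho,\quad x-\rho\le y\le x+p\rho .
\end{equation}
Moreover, for each optimal plan $\ell$ from $(s,x,w)$ there is $\tau\in(0,\rho)$
such that
\begin{equation}\label{e:lump}
\ell=0\ \text{ on }[0,\tau),\qquad \ell(\tau)\ge\rho .
\end{equation}
\end{lem}

\begin{proof}
Choose $\rho<\min\{\eta,x_0,T-s_0\}$ so small that \eqref{e:mono} holds for
$(Z_0,\la_0)$. By Proposition \ref{p:basic}(1), it holds for all nearby
$(Z,\la)$. By Proposition \ref{p:basic}(3) and condition (b), every optimal plan
for $(Z,\la)$ close enough to $(Z_0,\la_0)$ has $\ell(\rho/2)>\rho$.

For such a plan, put $\tau=\inf\{h:\ell(h)\ge\rho\}$. Then $\tau\le\rho/2$ and
$\ell(\tau)\ge\rho$. Replacing $\ell$ by $0$ on $[0,\tau)$ gives another plan. By
\eqref{e:mono}, it is strictly better unless $\ell$ already vanishes there. This
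proves \eqref{e:lump}, and it remains to arrange that $\tau>0$.

By condition (a), if $\bar x$ is slightly larger than $x_0$, then
\[
f(s,x,w)>\max_{0\le y\le x-\rho}f(s,y,w)
\]
at $(s_0,\bar x,w_0)$ for $\la_0$. Choose neighbourhoods $O$ of this point and
$\NN$ of $\la_0$ on which this inequality and the preceding conclusions hold. If
$\tau=0$, then replacing $\ell$ by $0$ on a short interval $[0,r)$ changes the
integral in \eqref{e:plan} by
\[
r\,[f(s,x,w)-f(s,x-\ell(0),w)]+o(r)>0,
\]
which contradicts optimality.
\end{proof}

Thus $O$ lies in the no-dividend region, in the sense that every optimal plan
from $O$ pays nothing for a positive time. We call $\tau$ the \emph{payment date}
of the plan. With $\rho$ as in the lemma, we say that $\la$ is \emph{rough} if
\begin{equation}\label{e:rough}
v\longmapsto \frac{c}{\la(v)}+\frac{2p}{\rho}\,v
\end{equation}
is not nondecreasing on any nondegenerate subinterval of $[0,T]$.

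\begin{prop}\label{p:kink}
In the setting of Lemma \ref{l:window}, let $\la\in\NN$ be rough and let
$\Sigma\subset O$ be a segment. Then $V^{\tilde\la}$ has a kink on $\Sigma$ for
every $\tilde\la$ in some neighbourhood of $\la$.
\end{prop}

\begin{proof}
Let $\Sigma=\{s\}\times[x_1,x_2]\times\{w\}$. We may assume that
$x_2-x_1\le\rho$. In Steps 1--3, $\la$ is any element of $\NN$, rough or not. We
abbreviate $f(s+h,y,w+h)$ to $f(h,y)$ and $\hV(s,x,w)$ to $\hV(x)$, and put
\[
J(\tau,x)=\int_0^\tau e_w(h)f(h,x+ph)\,dh,\qquad
N(h)=\frac{c}{\la(w+h)}+\frac{2p}{\rho}\,h .
\]
By \eqref{e:mono}, for $x\in[x_1,x_2]$ the derivative $J_x(\tau,x)$ is strictly
increasing in $\tau\in[0,\rho]$.

\medskip\noindent
\emph{Step 1: conditions at a payment date.} Let $\ell$ be optimal from
$x\in[x_1,x_2]$, with payment date $\tau$. Let $y=x+p\tau$ and
$b=y-\ell(\tau)\le y-\rho$ be the surplus just before and just after the payment.
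We claim that
\begin{equation}\label{e:opt}
f(\tau,y)=f(\tau,b),\qquad\text{and}\qquad
N(h_n)\le N(\tau)\ \text{ for some }h_n<\tau\text{ with }h_n\to\tau .
\end{equation}

First postpone the payment, by replacing $\ell$ with $0$ on $[\tau,\tau+r)$.
Letting $r\downarrow0$ gives $f(\tau,y)\le f(\tau,b)$. Next advance the payment,
by replacing $\ell(h)$ with $x+ph-b$ on $[\tau-r,\tau)$. This is a plan when
$r<\tau$ and $pr\le\rho$. Hence
\[
\int_{\tau-r}^\tau e_w(h)\,[f(h,x+ph)-f(h,b)]\,dh\ge0
\]
for all small $r>0$. The equality in \eqref{e:opt} follows. We also obtain
$h_n<\tau$ with $h_n\to\tau$ and
\[
f(h_n,b)\le f(h_n,x+ph_n)\le f(h_n,y),
\]
where the second inequality uses \eqref{e:mono}. Now
\[
f(h,y)-f(h,b)=(y-b)\,[\la(w+h)S(h)-c],\qquad
S(h)=\frac{H(s+h,y)-H(s+h,b)}{y-b}-1 .
\]
By \eqref{e:time} and $y-b\ge\rho$,
\[
\frac{c}{\la(w+h_n)}\le S(h_n)\le S(\tau)+\frac{2p}{\rho}(\tau-h_n)
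=\frac{c}{\la(w+\tau)}+\frac{2p}{\rho}(\tau-h_n).
\]
This proves \eqref{e:opt}.

\medskip\noindent
\emph{Step 2: payment dates increase strictly with the surplus.} Keep $\ell$, $x$
and $\tau$ as above. If $|x'-x|\le\rho$, then
$\tilde\ell=\ell+(x'-x)\mathbf 1_{[\tau,T-s)}$ is a plan from $x'$, and it has
the same surplus as $\ell$ from time $\tau$ on. Therefore
\begin{equation}\label{e:support}
\hV(x')-\hV(x)\ge J(\tau,x')-J(\tau,x).
\end{equation}
Let $x<x'\le x_2$, and let $\tau'$ be the payment date of an optimal plan from
$x'$. Using \eqref{e:support} at both points, we get
\[
J(\tau,x')-J(\tau,x)\le\hV(x')-\hV(x)\le J(\tau',x')-J(\tau',x).
\]
Hence $\tau\le\tau'$. If $\tau=\tau'$, then \eqref{e:support} is an equality and
$\tilde\ell$ is optimal. Step 1 then gives
$f(\tau,x'+p\tau)=f(\tau,b)=f(\tau,x+p\tau)$, contrary to \eqref{e:mono}. So
$\tau<\tau'$.

\medskip\noindent
\emph{Step 3: without a kink, the dates fill an interval.} Suppose that $\hV$ is
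differentiable at every point of $[x_1,x_2]$. By \eqref{e:support},
$\hV'(x)=J_x(\tau,x)$ whenever $\tau$ is a payment date for $x$. Let
$\tau_1<\tau_2$ be payment dates for $x_1$ and $x_2$, and let
$t\in(\tau_1,\tau_2)$. The derivative of $\hV-J(t,\cdot)$ is negative at $x_1$
and positive at $x_2$. By Darboux's theorem it vanishes at some $x$, and then $t$
is the payment date for $x$. So the second part of \eqref{e:opt} holds at every
$t\in(\tau_1,\tau_2)$.

It follows that $N$ is nondecreasing on $(\tau_1,\tau_2)$. Indeed, suppose that
$t'<t''$ in this interval and $N(t')>N(t'')$. Let $t$ be the first minimizer of
$N$ on $[t',t'']$. Then $t>t'$ and $N>N(t)$ on $[t',t)$, which contradicts
\eqref{e:opt}.

\medskip\noindent
\emph{Step 4: conclusion.} Let $\la$ be rough. Suppose that $\la_n\to\la$ and
that no $V^{\la_n}$ has a kink on $\Sigma$; the constant sequence is allowed.
Choose optimal plans for $\la_n$ from $x_1$ and $x_2$. By Proposition
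\ref{p:basic}(3), along a subsequence they converge almost everywhere to optimal
plans for $\la$. By \eqref{e:lump}, their payment dates converge to the dates
$\tau_1,\tau_2$ of the limiting plans. Step 2 gives $\tau_1<\tau_2$. Applying
Step 3 to $\la_n$ and passing to the limit, we find that \eqref{e:rough} is
nondecreasing on $(w+\tau_1,w+\tau_2)$. This contradicts roughness.
\end{proof}

\begin{thm}\label{t:dense}
Suppose that $\la_0\in\CC$ has a switching point, and let $\NN$ and $O$ be as in
Lemma \ref{l:window}.

(1) If $\la\in\NN$ has unbounded variation on every interval, in particular if it
is nowhere differentiable, then the kinks of $V^\la$ are dense in every segment
contained in $O$, and hence in $O$.

(2) The same conclusion holds for a set of Lipschitz intensities that is dense in
$\NN$.

(3) For every segment $\Sigma\subset O$ and every $n$, there is an open dense
subset of $\NN$ on which $V^\la$ has at least $n$ kinks on $\Sigma$. This subset
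contains polynomials arbitrarily close to $\la_0$.
\end{thm}

\begin{proof}
(1) If \eqref{e:rough} is nondecreasing on a compact interval, then $\la$ has
bounded variation there, and so is differentiable almost everywhere there. Thus
$\la$ is rough. Apply Proposition \ref{p:kink} to every subsegment.

(2) Let $\la_1\in\NN$ be smooth, and take $A>2p/\rho+\max|(c/\la_1)'|$. Let $E$
be a dense open subset of $(0,T)$ of small Lebesgue measure. Define $\la$ by
\[
\frac{c}{\la(v)}=\frac{c}{\la_1(v)}-A\int_0^v\mathbf 1_E(u)\,du .
\]
When the measure of $E$ is small, $\la$ is positive, Lipschitz and as close to
$\la_1$ as we wish. The function \eqref{e:rough} decreases strictly on each
component of $E$, so $\la$ is rough.

(3) By the proof of (2), rough intensities are dense in $\NN$. For each of them,
apply Proposition \ref{p:kink} to $n$ disjoint subsegments of $\Sigma$. The last
assertion follows from the Weierstrass approximation theorem.
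\end{proof}

\section{Dense Kinks of The Value Function}

It remains to find switching points. In both proofs below we take an extreme
point of the set where a high surplus is profitable, after a small linear tilt.

\begin{thm}\label{t:main}
Assume that $g(0)=0$, and let $p,c,T>0$ be arbitrary. Every nontrivial
$\la_0\in\CC$ has a switching point, so Theorem \ref{t:dense} applies to it. In
particular, for every nowhere differentiable $\la\in\CC$, exactly one of the
following holds:

(i) $V(s,x,w)=x+K(s,w)$ on $D$;

(ii) the kinks of $V$ are dense in a nonempty open subset of the no-dividend
region.
\end{thm}

\begin{proof}
Take the intensity $\la_0$. By \eqref{e:known},
\[
f(s,y,w)\le\la_0(w)\,[p(T-s)G(y)-m(y)]-cy .
\]
As $y\downarrow0$, we have $G(y)=o(y)$ and $m(y)\sim y$. So $f<0$ for small $y>0$
and for large $y$, uniformly in $(s,w)$. Hence
\[
P=\{(s,y,w)\in D:y>0,\ f(s,y,w)\ge0\}
\]
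is compact. The same bound shows that $s<T$ and $G(y)>0$ on $P$. Since $\la_0$ is
nontrivial, $f$ is positive somewhere. By continuity, $P$ contains a point with
$s>w$. Therefore, for small $\kappa>0$, the function
\[
\Theta(s,y,w)=s-w+\kappa\,[(1+p)w-y]
\]
attains its maximum over $P$ at a point $Z_0=(s_0,x_0,w_0)$ with $s_0>w_0$.

Let $0\le h\le T-s_0$ and $0<y\le x_0+ph$, with $(h,y)\ne(0,x_0)$. Then
\[
\Theta(s_0+h,y,w_0+h)-\Theta(Z_0)=\kappa\,[h+(x_0+ph-y)]>0,
\]
and so $f(s_0+h,y,w_0+h)<0$. Taking $h=0$ gives the first part of condition (a)
in Definition \ref{d:switch}. It also follows that the only optimal plan from
$Z_0$ keeps the surplus at zero, which gives (b) with $\eta=x_0$.

Finally, suppose that $f_y(Z_0)\le0$. For small $\eps>0$, the point
$Z_\eps=(s_0-\kappa\eps/2,\,x_0-\eps,\,w_0)$ lies in $D$. By \eqref{e:time},
\[
f(Z_\eps)\ge f(Z_0)-\eps f_y(Z_0)+o(\eps)
+\tfrac12\kappa\eps\,p_0\la_0(w_0)G(x_0-\eps)>0 .
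\]
Thus $Z_\eps\in P$, while $\Theta(Z_\eps)=\Theta(Z_0)+\kappa\eps/2$. This
contradiction shows that $f_y(Z_0)>0$, so $Z_0$ is a switching point. The
alternative follows from Theorem \ref{t:dense}(1) with $\la_0=\la$.
\end{proof}

The nontrivial intensities form an open subset of $\CC$, by Proposition
\ref{p:trivial}(2), and nowhere differentiable functions are residual
\cite[Chapter 11]{Ox}. So when $g(0)=0$, alternative (ii) holds for a residual
set of nontrivial intensities. By Theorem \ref{t:dense}(3), $V$ fails to be $C^1$
on an open dense set of them. On that set, no sufficiently small perturbation of
the intensity, however smooth, makes $V$ differentiable. This supports the doubt
expressed in \cite[Section 7]{TBG}.

We now drop the condition $g(0)=0$, and choose the parameters instead.

\begin{thm}\label{t:hazard}
Assume that the hazard rate $g/\bar G$ fails to be nonincreasing on
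$\{\bar G>0\}$. Then for all $c,T>0$ and all sufficiently large $p$, there is a
smooth $\la_0\in\CC$ with a switching point. Hence the conclusions of Theorem
\ref{t:dense} hold near $\la_0$.
\end{thm}

\begin{proof}
\emph{Step 1: a reward with two separated maxima.} This step is a form of the
total time on test criterion for monotone hazard rates \cite{BC}. Choose
$0<u_1<u_2$ with $\bar G(u_2)>0$, and a small $\sigma>0$, such that
\begin{equation}\label{e:haz}
\frac{g(u_1)}{\bar G(u_1)+\sigma}<\frac{g(u_2)}{\bar G(u_2)+\sigma}.
\end{equation}
For $k\ge0$ let $\varphi_k(y)=kG(y)-m(y)-\sigma y$, and let
$A(k)\subset[0,k/\sigma]$ be the set of its maximizers on $[0,\infty)$. We claim
that some $A(k)$ is not an interval.

Suppose otherwise. For $i=1,2$, the sets $\{k:\min A(k)\le u_i\}$ and
$\{k:\max A(k)\ge u_i\}$ are closed and cover $[0,\infty)$. The first contains
$0$. The second contains all large $k$, because $\bar G(u_i)>0$. So they share a
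point $k_i$, and $u_i\in A(k_i)$. The equations $\varphi_{k_i}'(u_i)=0$ and
\eqref{e:haz} give $k_1>k_2$. On the other hand, adding
$\varphi_{k_1}(u_1)\ge\varphi_{k_1}(u_2)$ and
$\varphi_{k_2}(u_2)\ge\varphi_{k_2}(u_1)$ gives
$(k_2-k_1)(G(u_2)-G(u_1))\ge0$. Since $g(u_2)>0$, this is a contradiction.

So there are $k_*>0$ and $y_-<y_1<y_+$ with $y_\pm\in A(k_*)$ and
$y_1\notin A(k_*)$.

\medskip\noindent
\emph{Step 2: the intensity.} Let $\gamma=\sup_{y>0}G(y)/y$, and let $p$ satisfy
$(pT/3)e^{-(c+1)T/3}>k_*+1$. Choose a smooth $\la_0\in\CC$ that equals
$\min\{1,c/(\gamma pT)\}$ on $[0,T/3]$ and $c/\sigma$ on $[T/2,T]$. Then
$f^0\le0$ on $D^{2T/3}$. By Proposition \ref{p:trivial}(1),
\[
f(s,y,w)=\frac c\sigma\,\varphi_{K(s,0)}(y)\qquad\text{for }s\ge2T/3,\ w\ge T/2 .
\]
Moreover, $K(2T/3,0)>k_*+1$ and $K(T,0)=0$.

\medskip\noindent
\emph{Step 3: the point.} Put $M(k)=\max_{[0,y_1]}\varphi_k$ and
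\[
P=\{(k,y):0\le k\le k_*+1,\ y\ge y_1,\ \varphi_k(y)\ge M(k)\}.
\]
This compact set contains $(k_*,y_+)$ but not $(k_*,y_1)$. If $(k,y)\in P$, then
$\varphi_k(y)\ge\varphi_k(y_-)$, which forces $G(y)>G(y_-)$. Since
\[
0\le\varphi_k(y)-\varphi_k(y_-)\le(k-k_*)(G(y)-G(y_-)),
\]
we have $k\ge k_*$ on $P$. Let $(k_0,x_0)$ minimize $k+\kappa y$ on $P$. Then
$k_*\le k_0\le k_*+\kappa y_+$. We may therefore fix $\kappa>0$ so small that
$x_0>y_1$, $k_0<k_*+1$ and $\kappa p<p_0$. Define $s_0\in(2T/3,T)$ by
$K(s_0,0)=k_0$. We show that $(s_0,x_0,T/2)$ is a switching point.

For $y_1\le y<x_0$ we have $(k_0,y)\notin P$. Hence $x_0$ maximizes
$\varphi_{k_0}$ on $[0,x_0]$, and in particular $G(x_0)>G(y_1)$. If
$\varphi_{k_0}'(x_0)\le0$, then for small $\eps>0$ and $k=k_0+\kappa\eps/2$,
\[
\varphi_k(x_0-\eps)-M(k)\ge o(\eps)+\tfrac12\kappa\eps\,[G(x_0-\eps)-G(y_1)]>0 .
\]
Then $(k,x_0-\eps)\in P$, contrary to minimality. This proves (a).

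For $0<h<T-s_0$ and $y_1\le y\le x_0+ph$, \eqref{e:time} gives
\[
K(s_0+h,0)+\kappa y\le k_0+\kappa x_0-(p_0-\kappa p)h<k_0+\kappa x_0 ,
\]
so $(K(s_0+h,0),y)\notin P$. Thus all maximizers of $\varphi_{K(s_0+h,0)}$ on
$[0,x_0+ph]$ lie in $[0,y_1)$. The smallest maximizer of $\varphi_k$ on $[0,y_1]$
is nondecreasing in $k$, because $G$ is nondecreasing. Its value $b(h)$ at
$k=K(s_0+h,0)$ is therefore nonincreasing in $h$. Hence the right-continuous
version of $x_0+ph-b(h)$ is a plan, and it maximizes the integrand in
\eqref{e:plan} for almost every $h$. Every optimal plan must do the same, so its
surplus is below $y_1$ almost everywhere. This proves (b) with $\eta=x_0-y_1$.
\end{proof}

\begin{rem}
Dense kinks can occur in the initial value $V(0,\cdot,0)$ itself. For a constant
$\la_0$, the problem does not depend on $w$, and it depends on $s$ only through
$T-s$. So if $(s_0,x_0,w_0)$ is a switching point for the horizon $T$, then
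$(0,x_0,0)$ is one for the horizon $T-s_0$. For that horizon, the set $O$ of
Lemma \ref{l:window} contains a segment with $s=w=0$.
\end{rem}

\section{The Possible Sections of The Value Function}

In this section we show that Theorem \ref{t:semi} is optimal, even near the
compound Poisson model. For a constant $\la_0>0$, put
\[
k(t)=\frac{p}{c+\la_0}\big(1-e^{-(c+\la_0)t}\big).
\]
By Proposition \ref{p:trivial}(2), $\la_0$ is nontrivial for the horizon $T/2$
exactly when
\begin{equation}\label{e:half}
k(T/2)\,G(y)>m(y)+cy/\la_0\qquad\text{for some }y>0 .
\end{equation}
For given $G$, $c$, $T$ and $\la_0$, this holds for all large $p$.

\begin{thm}\label{t:univ}
Assume that $g(0)=0$ and $g\in C^1(0,\infty)$, and let the constant $\la_0$
satisfy \eqref{e:half}. For every $\eps>0$ there exist a segment
$\{s_0\}\times I\times\{w_0\}$ in the interior of $D$ and a number $B>0$ with the
following property. For every Lipschitz semiconvex function $\psi$ on $I$ and
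every sufficiently small $\nu>0$, there are a Lipschitz intensity $\la\in\CC$
with $\|\la-\la_0\|<\eps$ and a constant $A$ such that
\[
V^\la(s_0,x,w_0)=A+(1+B)x+\nu\psi(x),\qquad x\in I .
\]
\end{thm}

\begin{proof}
We change the intensity only at ages that cannot be reached after a claim
occurring later than $s_0$, so that $f$ is explicit. We then choose the intensity
through the payment dates that it induces.

\medskip\noindent
\emph{Step 1: a reference intensity.} For $\mu>0$ and $y>0$ let
\[
\Gamma_\mu(y)=\frac{m(y)+cy/\mu}{G(y)}\in(0,\infty].
\]
This function is $C^2$ on the open half-line $\{G>0\}$. Since $g(0)=0$, it tends
to infinity at both ends of that half-line. By \eqref{e:half}, there is
$\theta\in(0,T/2)$ with $k(\theta)=\min\Gamma_{\la_0}$. If an intensity equals
$\la_0$ on $[0,\theta]$, then $f^0\le0$ on $D^{T-\theta}$. By Proposition
\ref{p:trivial}(1), every such intensity $\la$ satisfies
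\begin{equation}\label{e:explicit}
f(s,y,w)=\la(w)\,[k(T-s)G(y)-m(y)]-cy\qquad\text{for }s\ge T-\theta .
\end{equation}
Fix $\la_1\in(\la_0,\la_0+\eps/2)$. Let $\bar\la$ equal $\la_0$ on $[0,\theta]$,
equal $\la_1$ on $[T/2,T]$, and be affine in between. Write
$\Gamma=\Gamma_{\la_1}$, so that $\min\Gamma<k(\theta)$.

\medskip\noindent
\emph{Step 2: a base point.} Choose $a>0$ larger than the maximum of $2g/G$ on
the compact set $\{\Gamma\le k(\theta)\}$, and put $p_1=pe^{-(c+\la_0)T}$. Take
$\kappa>0$ with $\min\Gamma+\kappa<k(\theta)$ and $\kappa ap<p_1$. Let $x_0$
minimize $\Gamma(y)-\kappa e^{-ay}$, and put $\beta=\kappa ae^{-ax_0}$. Then
$\Gamma(x_0)<k(\theta)$, $\beta p<p_1$, and
\begin{equation}\label{e:Gamma}
\Gamma'(x_0)=-\beta,\qquad \Gamma''(x_0)\ge a\beta,\qquad
\Gamma(y)\ge\Gamma(x_0)-\beta(y-x_0)\quad(y>0).
\end{equation}
The last inequality uses the convexity of $e^{-ay}$.

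Define $s_0\in(T-\theta,T)$ by $k(T-s_0)=\Gamma(x_0)$, and let $w_0=T/2<s_0$. For
$0\le h\le T-s_0$ put $q(h)=k(T-s_0-h)$, so that $q'\le-p_1$. For $y=x+ph>0$ put
\[
R(h,x)=\frac{q(h)G(y)-m(y)}{y}.
\]
By \eqref{e:explicit}, the running reward is
\[
F(h,x):=f(s_0+h,x+ph,w_0+h)=y\,[\la(w_0+h)R(h,x)-c].
\]
We have $R=-1$ where $G(y)=0$, and elsewhere
\[
R(h,x)-c/\la_1=G(y)\,[q(h)-\Gamma(y)]/y .
\]
So \eqref{e:Gamma} gives $R=c/\la_1$, $R_x>0$ and $R_h<0$ at $(0,x_0)$. It also
gives the global bound
\begin{equation}\label{e:global}
R(h,x)<c/\la_1\qquad\text{whenever }\beta(x-x_0)<(p_1-\beta p)h .
\end{equation}
When $\la(w_0)=\la_1$, we have $F(0,x)=\la_1G(x)[\Gamma(x_0)-\Gamma(x)]$ near
$x_0$. Hence
\[
\alpha_1:=F_x(0,x_0)=\la_1\beta G(x_0)>0,\qquad
\alpha_2:=-F_{xx}(0,x_0)\ge\la_1\beta\,[aG(x_0)-2g(x_0)]>0 .
\]
Fix a small $r>0$ such that on $\Omega=[0,r]\times[x_0-r,x_0+r]$ we have $R_x>0$,
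$R_h<0$, and $F_x>0$ whenever $\la(w_0+h)$ is close enough to $\la_1$.

\medskip\noindent
\emph{Step 3: a family of explicitly solvable models.} Let $\delta>0$ be small.
By the implicit function theorem, there are $x_0<x_1<x_2=x_0+O(\delta)$ with
\[
R(\delta,x_1)=R(2\delta,x_2)=c/\la_1 .
\]
Put $I=[x_1,x_2]$. Let $\ZZ$ be the set of continuous nondecreasing maps $\zeta$
of $[\delta,2\delta]$ onto $I$. For $\zeta\in\ZZ$ define
\[
\la^\zeta(w_0+h)=\frac{c}{R(h,\zeta(h))}\quad\text{for }\delta\le h\le2\delta,
\qquad \la^\zeta=\bar\la\ \text{ elsewhere}.
\]
Then $\la^\zeta\in\CC$, and $\|\la^\zeta-\bar\la\|=O(\delta)$ uniformly in
$\zeta$. In particular, $\|\la^\zeta-\la_0\|<\eps$ for small $\delta$. If $\zeta$
is Lipschitz, so is $\la^\zeta$. For the intensity $\la^\zeta$, put
\[
J^\zeta(\tau,x)=\int_0^\tau e_{w_0}(h)F(h,x)\,dh .
\]
We claim that for small $\delta$ and all $\zeta\in\ZZ$,
\begin{equation}\label{e:solve}
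\hV(s_0,\zeta(\tau),w_0)=J^\zeta(\tau,\zeta(\tau)),\qquad\delta\le\tau\le2\delta .
\end{equation}

We first check that $F(h,\xi)\le0$ when $-ph\le\xi\le x_2$ and
$(h,\xi)\notin\Omega$. For $h\notin[\delta,2\delta]$ this follows from
\eqref{e:global}, since $x_2-x_0=O(\delta)$. For $h\in[\delta,2\delta]$ we have
$\xi+ph\le x_0-r/2$. The function $[q(0)G(y)-m(y)]/y$ is continuous on
$(0,x_0-r/2]$, is less than $c/\la_1$ there by \eqref{e:global}, and tends to
$-1$ as $y\downarrow0$. Since $q(h)\le q(0)$, it follows that $R(h,\xi)$ is below
$c/\la_1$ by a margin independent of $\delta$. Thus $F(h,\xi)\le0$ for small
$\delta$.

Since $F(h,-ph)=0$ and $F_x>0$ on $\Omega$, we conclude that
\[
\max_{-ph\le\xi\le x}F(h,\xi)=\max\{F(h,x),0\}\qquad\text{for }x\in I,\
0\le h\le T-s_0 .
\]
For $x\in I$, the monotonicity of $R$ on $\Omega$ and \eqref{e:global} show that
$F(h,x)$ is positive for $h<\delta$, has the sign of $x-\zeta(h)$ for
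$h\in[\delta,2\delta]$, and is negative for $h>2\delta$. So if $x=\zeta(\tau)$,
the plan that waits until $\tau$ and then keeps the surplus at zero maximizes the
integrand in \eqref{e:plan} for every $h$. This proves \eqref{e:solve}.

We now fix $\delta$ so small that, in addition,
\begin{equation}\label{e:bounds}
\tfrac56\alpha_1\le e_{w_0}(h)F_x(h,x)\le\tfrac76\alpha_1,\qquad
e_{w_0}(h)F_{xx}(h,x)\le-\tfrac12\alpha_2
\end{equation}
for all $\zeta\in\ZZ$, $h\in[0,2\delta]$ and $x\in I$. Put
$B=\frac32\alpha_1\delta$. Nothing chosen so far depends on $\psi$.

\medskip\noindent
\emph{Step 4: a fixed point.} Choose $C>0$ such that $\psi$ is $C$-Lipschitz and
$\psi(x)+Cx^2/2$ is convex. Let
$0<\nu C<\min\{\alpha_1\delta/6,\ \alpha_2\delta/4\}$, and put
$\phi(x)=Bx+\nu\psi(x)$. By \eqref{e:bounds}, for $\tau\in[\delta,2\delta]$ the
function $\phi-J^\zeta(\tau,\cdot)$ is strongly convex on $I$, with modulus
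$\alpha_2\delta/4$. Let $(\TT\zeta)(\tau)$ be its unique minimizer on $I$.

The slopes of $\phi$ lie strictly between $\frac43\alpha_1\delta$ and
$\frac53\alpha_1\delta$, whereas
$J^\zeta_x(\delta,\cdot)\le\frac76\alpha_1\delta$ and
$J^\zeta_x(2\delta,\cdot)\ge\frac53\alpha_1\delta$. Therefore
$(\TT\zeta)(\delta)=x_1$ and $(\TT\zeta)(2\delta)=x_2$. Since $J_x^\zeta$
increases with $\tau$, the function $\TT\zeta$ is nondecreasing. Strong convexity
also gives
\[
|(\TT\zeta)(\tau)-(\TT\tilde\zeta)(\tilde\tau)|
\le\frac{4}{\alpha_2\delta}\,
\max_{x\in I}\big|J^\zeta_x(\tau,x)-J^{\tilde\zeta}_x(\tilde\tau,x)\big| .
\]
Hence $\TT$ is continuous in the uniform norm, and by \eqref{e:bounds} every
$\TT\zeta$ is Lipschitz with constant $5\alpha_1/(\alpha_2\delta)$. Thus $\TT$
maps the nonempty closed convex set $\ZZ$ continuously into a compact subset of
itself. By Schauder's theorem it has a fixed point $\zeta$, which is Lipschitz.

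\medskip\noindent
\emph{Step 5: identification of the value.} Take $\la=\la^\zeta$ and
$J=J^\zeta$, and let $n(\tau)=\min_I[\phi-J(\tau,\cdot)]$. The minimum is
attained at $\zeta(\tau)$. So for $\tau,\tau'\in[\delta,2\delta]$,
\[
J(\tau,\zeta(\tau'))-J(\tau',\zeta(\tau'))\le n(\tau')-n(\tau)
\le J(\tau,\zeta(\tau))-J(\tau',\zeta(\tau)).
\]
It follows that $n'(\tau)=-e_{w_0}(\tau)F(\tau,\zeta(\tau))$, and this is zero by
the definition of $\la^\zeta$. Hence $n$ is constant. Since $\zeta$ maps onto
$I$, \eqref{e:solve} gives $\hV(s_0,x,w_0)=\phi(x)-n$ for all $x\in I$. The
theorem follows with $A=K(s_0,w_0)-n$.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{t:univ}, each of the following occurs for
some Lipschitz intensity within $\eps$ of $\la_0$.

(1) The kinks of $V(s_0,\cdot,w_0)$ in the interior of $I$ form any prescribed
countable subset of that interior.

(2) $V(s_0,\cdot,w_0)$ is $C^1$ on $I$, but its derivative is not H\"older
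continuous, with any exponent, on any subinterval.
\end{cor}

\begin{proof}
For (1), enumerate the set as $(a_j)$ and take $\psi(x)=\sum_j2^{-j}|x-a_j|$. For
(2), let $(a_j)$ be dense in $I$ and take $\psi'(x)=\sum_j2^{-j}\omega(x-a_j)$,
where $\omega$ is bounded, continuous, increasing and not H\"older continuous at
$0$.
\end{proof}

\begin{rem}
The example of Azcue and Muler \cite{AM} has $g(y)=ye^{-y}$, $\la_0=10$, $c=0.1$
and $p=21.4$. Here
\[
\Gamma_{\la_0}(6)=2+\frac{6e^{-6}+0.06}{1-7e^{-6}}<2.08<2.10<k(1/2).
\]
So \eqref{e:half} holds for every $T\ge1$, and Theorems \ref{t:semi},
\ref{t:main} and \ref{t:univ} all apply to these data with any such horizon.
\end{rem}

\section{Future work}

Several questions are not settled here. Our intensities with dense kinks are at
best Lipschitz. For smooth intensities we obtain arbitrarily many kinks on a
segment, and we do not know whether the kinks can then be dense in an open set.
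Theorem \ref{t:univ} prescribes the value function on one segment, and it would
be interesting to know what can be prescribed jointly in $(s,x,w)$. Our results
on kinks do not concern claims with a nonincreasing hazard rate. Finally, the
proof of Theorem \ref{t:main} uses the finite horizon, which makes $f$ strictly
decreasing in time. On an infinite horizon, any delayed lump sum would have to be
caused by the variation of the intensity alone.

\end{document}
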